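\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{brule}{Rule}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Search}{\textsc{Search}}

\title{Simpler Parameterized Algorithms for\\
Matrix Completion With Radius Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a matrix over an alphabet~$\Sigma$ with at most $k$ missing entries per
row, we look for a vector within Hamming distance~$d$ of every row. Koana,
Froese, and Niedermeier [CPM~2020] proved that this problem is fixed-parameter
tractable with respect to~$d+k$, giving algorithms with running times
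$O^*((d+1)^{d+k})$ and $O^*(2^{4d+k}\,|\Sigma|^{d+k})$.

We derive both results, including their polynomial factors, from one five-line
search procedure that never modifies the input. Correcting one wrong entry of a
candidate vector per step yields the first bound. Correcting half of the wrong
entries per step yields the second. The proofs are elementary and rely on no
earlier result.
\end{abstract}

\section{Introduction}

A basic way to summarize a set of data records is to find one record that is
close to all of them. For strings under the Hamming distance, this is the
\textsc{Closest String} problem, which is NP-hard even over a binary
alphabet~\cite{FL97}. If some values are unknown, then the task is to complete a
matrix so that its rows fit into a small Hamming ball. We consider the version
in which each row has its own distance bound. Below, $*$ marks a missing entry
and the Hamming distance~$\delta$ ignores such entries.

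\begin{center}
\begin{minipage}{0.95\textwidth}
\textsc{Constraint Radius Matrix Completion (ConRMC)}\smallskip\\
\begin{tabularx}{\textwidth}{@{}l@{\hspace{4pt}}X}
\textbf{Input:} & A matrix $\bS\in(\Sigma\cup\{*\})^{n\times\ell}$ with rows
$\bS[1],\dots,\bS[n]$, and bounds $d_1,\dots,d_n\in\NN$.\\
\textbf{Question:} & Does some $v\in\Sigma^\ell$ satisfy all $n$ inequalities
$\delta(v,\bS[i])\le d_i$?
\end{tabularx}
\end{minipage}
\end{center}

Throughout, $d:=\max_i d_i$, and $k$ is the largest number of missing entries in
a row. The case $d_1=\dots=d_n$ is called \textsc{Minimum Radius Matrix
Completion} or \textsc{Closest String with Wildcards}.

\paragraph*{Related work.}
For complete matrices, Gramm et al.~\cite{GNR03} gave an $O^*((d+1)^d)$-time
algorithm that corrects a candidate vector one entry at a time. Ma and
Sun~\cite{MS09} achieved $O^*((16|\Sigma|)^d)$ time. They used the fact that a
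row too far from the candidate disagrees with it in most of the candidate's
wrong entries; Marx~\cite{Marx08} had used a similar halving argument for
\textsc{Closest Substring}. Olkowski et al.~\cite{OPRWZ22} present both
algorithms as searches around a candidate, the second one with a growing set of
frozen columns. Randomized local search gives short and faster
algorithms~\cite{CMW16}, most recently with running time $O^*(4^d)$ for binary
strings~\cite{FH26}. None of these works treats missing entries.

Hermelin and Rozenberg~\cite{HR15} introduced the problem with missing entries.
Koana et al.~\cite{KFN20} found an error in their algorithm for the parameter
$d+k$ and proved the bounds in Table~\ref{tab:results}. The two main results,
Theorems~9 and~12 of~\cite{KFN20}, have separate proofs, and we know of no later
simplification. The first deletes columns and updates the distance bounds while
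branching. It switches to a second search tree algorithm once $d_1$ reaches
zero, and it needs a data reduction to $\ell\le nd$ for its running time. The
second pads the matrix in order to reduce to an auxiliary problem with dummy
characters. That problem is solved by the algorithm of Ma and Sun, whose
correctness proof and running time analysis are cited from~\cite{MS09}.

\begin{table}[t]
\centering
\caption{Deterministic running times for \textsc{ConRMC}. An entry $T$ stands
for $O(n\ell+T)$.}
\label{tab:results}
\smallskip
\small
\begin{tabular}{lllll}
\toprule
Parameter & \multicolumn{2}{l}{Koana et al.~\cite{KFN20}}
          & \multicolumn{2}{l}{This work}\\
\midrule
$d+k$ & $(d+1)^{d+k+1}\,n$ & Theorem~9
      & $(d+1)^{d+k}\,n$ & Theorem~\ref{thm:one}\\
$d+k+|\Sigma|$ & $2^{4d+k}\,|\Sigma|^{d+k}\,n(d+k)$ & Theorem~12
      & same & Theorem~\ref{thm:half}\\
$\ell$ & $(d+1)^{\ell}\,n\ell$ & Theorem~5
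      & $(d+1)^{\ell}\,n$ & Theorem~\ref{thm:one}\\
$d=1$ & $n\ell$ & Theorem~1 & same & Theorem~\ref{thm:d1}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Our contributions.}
We prove both main results of Koana et al.\ with one search procedure and two
branching rules. The state of the search is just a complete candidate vector and
a bound~$r$ on its number of wrong entries. We need no data reduction, second
search phase, auxiliary problem, or padding.

The first rule (Section~\ref{sec:one}) is that of Gramm et al.~\cite{GNR03}. Our
point is that it needs no adaptation to missing entries: it suffices to start
with $r=d+k$. This also saves a factor of $d+1$, covers the parameter~$\ell$,
and answers a question of Koana et al.\ about outliers.

The second rule (Section~\ref{sec:half}) takes the halving idea and the form of
the search tree bound from Ma and Sun~\cite{MS09}. Like Koana et al., we try all
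completions of one row and count the missing entries of a violated row as
disagreements. The simplification is that we overwrite only $\lceil r/2\rceil$
entries, instead of determining the solution on all columns of disagreement.
Every branch then continues with $\lfloor r/2\rfloor$, so no column has to be
deleted or frozen and the recurrence for the tree size has a single recursive
term. One binomial identity solves it.

As a supplement, Section~\ref{sec:d1} gives a direct proof of the one remaining
theorem of~\cite{KFN20}, on the case $d=1$. It is independent of the main
results.

\section{Preliminaries}

We use the notation of~\cite{KFN20}. Let $[n]:=\{1,\dots,n\}$, and let
$\bS[i,j]$ be the entry of~$\bS$ in row~$i$ and column~$j$. For
$x,y\in(\Sigma\cup\{*\})^\ell$, define
\[
  P_*(x):=\{j\in[\ell]\mid x[j]=*\},\qquad
  Q(x,y):=\{j\in[\ell]\mid x[j],y[j]\in\Sigma,\ x[j]\ne y[j]\},
\]
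and $\delta(x,y):=|Q(x,y)|$. A \emph{completion} of $x$ is a vector in
$\Sigma^\ell$ that equals $x$ outside $P_*(x)$. A vector $u$ \emph{satisfies}
row~$i$ if $\delta(u,\bS[i])\le d_i$ and \emph{violates} it otherwise. A
\emph{solution} is a vector in $\Sigma^\ell$ that satisfies every row. Running
times refer to the word RAM, and $O^*$ hides factors polynomial in the input
size.

\section{Combined parameter \texorpdfstring{$d+k$}{d+k}}
\label{sec:one}

Algorithm~\ref{alg:search} looks for a solution near a candidate~$u$. It uses a
\emph{branching rule}, which receives $u$, an integer $r\ge1$, and a row~$i$
violated by~$u$, and lists \emph{branches} $(u',r')$ with $u'\in\Sigma^\ell$ and
$0\le r'<r$. We call the rule \emph{safe} if, for every $v\in\Sigma^\ell$ that
satisfies row~$i$ and has $\delta(u,v)\le r$, some branch has
$\delta(u',v)\le r'$.

\begin{algorithm}[t]
\caption{$\Search(u,r)$ for a candidate $u\in\Sigma^\ell$ and $r\in\NN$}
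\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{if} $u$ is a solution \textbf{then return Yes}.\label{ln:yes}
\State \textbf{if} $r=0$ \textbf{then return No}.
\State Pick a row $i$ violated by $u$.\label{ln:row}
\State \textbf{if} $\Search(u',r')$ returns \textbf{Yes} for some branch
$(u',r')$ of $(u,r,i)$ \textbf{then return Yes}.
\State \textbf{return No}.
\end{algorithmic}
\end{algorithm}

The algorithm answers \textbf{Yes} only after finding a solution. Conversely,
with a safe rule it answers \textbf{Yes} whenever some solution~$v$ has
$\delta(u,v)\le r$. This follows by induction on~$r$, since $r=0$ means $u=v$.

We keep a single copy of the candidate and undo changes when backtracking. For
each row~$i$, we store $P_*(\bS[i])$ and $Q(u,\bS[i])$ as doubly linked lists,
together with their sizes and a pointer from each column to its list item.
Setting this up takes $O(n\ell)$ time. Afterwards, overwriting one entry of~$u$
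takes $O(n)$ time, and so do Lines~\ref{ln:yes}--\ref{ln:row}.

\begin{brule}[Gramm et al.~\cite{GNR03}]
\label{rule:one}
Pick $d_i+1$ columns from $Q(u,\bS[i])$. For each picked column~$j$, list the
branch $(u',r-1)$, where $u'$ arises from $u$ by overwriting $u[j]$ with
$\bS[i,j]$.
\end{brule}

\begin{theorem}
\label{thm:one}
\textsc{ConRMC} is solvable in $O(n\ell+(d+1)^{\min\{d+k,\,\ell\}}\cdot n)$
time.
\end{theorem}
\begin{proof}
A vector $v$ that satisfies row~$i$ cannot differ from $\bS[i]$ in all $d_i+1$
picked columns. Thus $v[j]=\bS[i,j]\ne u[j]$ for a picked column~$j$, and this
branch moves one step closer to~$v$. Hence Rule~\ref{rule:one} is safe.

Let $u$ be any completion of $\bS[1]$. A solution differs from $u$ in at most
$k$ columns inside $P_*(\bS[1])$ and at most $d$ columns outside. So
$\Search(u,r)$ with $r:=\min\{d+k,\ell\}$ decides the instance.

The search tree has at most $\sum_{s=0}^{r}(d+1)^s$ nodes. This is at most
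$2(d+1)^r$ for $d\ge1$ and at most $\ell+1$ for $d=0$. Charging each picked
column to its branch, we spend $O(n)$ time per node.
\end{proof}

Koana et al.~\cite[Section~6]{KFN20} asked whether fixed-parameter tractability
persists if up to $z$~rows may be violated and $z$ is added to the parameter.
For complete matrices, this was shown by Boucher and Ma~\cite{BM11}. The proof
above gives a positive answer.

\begin{corollary}
One can decide in $O^*(((z+1)(d+1))^{d+k})$ time whether some $v\in\Sigma^\ell$
violates at most $z$ rows.
\end{corollary}
\begin{proof}
We may assume $z<n$. Such a vector $v$ satisfies one of any $z+1$ rows. So we
start with $r=d+k$ from one completion of each of the first $z+1$ rows. We accept
a candidate that violates at most $z$ rows. Otherwise, we apply
Rule~\ref{rule:one} to each of $z+1$ violated rows, and one of the at most
$(z+1)(d+1)$ branches moves closer to~$v$.
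\end{proof}

\section{Combined parameter \texorpdfstring{$d+k+|\Sigma|$}{d+k+|Sigma|}}
\label{sec:half}

Over a small alphabet, it is cheaper to guess many entries at once.

\begin{brule}
\label{rule:half}
Let $B:=Q(u,\bS[i])\cup P_*(\bS[i])$. If $|B|>d+k+r$, then list no branch.
Otherwise, for each $J\subseteq B$ of size $\min\{\lceil r/2\rceil,|B|\}$ and
each $u'\in\Sigma^\ell$ that equals $u$ outside~$J$, list the branch
$(u',\lfloor r/2\rfloor)$.
\end{brule}

Since $B$ includes the missing entries, $u$ and $\bS[i]$ carry the same symbol
of~$\Sigma$ in every column outside~$B$. This is all that the halving argument
needs.

\begin{lemma}
\label{lem:safe}
Rule~\ref{rule:half} is safe.
\end{lemma}
\begin{proof}
Let $v\in\Sigma^\ell$ satisfy row~$i$, let $E:=Q(u,v)$, and suppose $|E|\le r$.
As $u$ equals $v$ outside~$E$, we have
$B\subseteq Q(v,\bS[i])\cup P_*(\bS[i])\cup E$. Hence $|B|\le d+k+r$.

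Turn $u$ into $v$ one entry at a time. Each change outside $B$ raises the
distance to $\bS[i]$ by one, and each change inside $B$ lowers it by at most
one. In total the distance drops, because $u$ violates row~$i$ and $v$ does not.
Thus $|E\setminus B|<|E\cap B|$, and so $|E\setminus B|\le\lfloor r/2\rfloor$.

Take a branch in which $J$ contains as many columns of $E$ as possible and $u'$
equals $v$ on~$J$. Then $J$ contains $\lceil r/2\rceil$ columns of $E$ or all of
$E\cap B$. In both cases,
$\delta(u',v)=|E\setminus J|\le\lfloor r/2\rfloor$.
\end{proof}

\begin{theorem}
\label{thm:half}
\textsc{ConRMC} is solvable in
$O(n\ell+2^{4d+k}\cdot|\Sigma|^{d+k}\cdot n(d+k))$ time.
\end{theorem}
\begin{proof}
Let $q:=|\Sigma|$ and $m:=d+k$. We run $\Search(u,d)$ with Rule~\ref{rule:half}
for each of the at most $q^k$ completions $u$ of $\bS[1]$. Every solution is
within distance~$d$ of one of them, so this decides the instance by
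Lemma~\ref{lem:safe}.

We claim that the search tree of $\Search(u,r)$ has at most
$\binom{m+r}{r}(4q)^r$ nodes. This is clear for $r=0$. For $r\ge1$, let
$t:=\lceil r/2\rceil$ and $h:=\lfloor r/2\rfloor$. There are at most
$\binom{m+r}{t}q^t$ branches, so by induction the number of nodes is at most
\[
  1+\binom{m+r}{t}q^t\cdot\binom{m+h}{h}(4q)^h
  \;=\;1+\binom{m+r}{r}\binom{r}{t}\,4^h q^r
  \;\le\;\binom{m+r}{r}(4q)^r .
\]
The equality holds because both products of binomial coefficients equal
$(m+r)!/(m!\,t!\,h!)$. The inequality holds because $\binom{r}{t}<2^r$ and
$4^h\le2^r$, so that $\binom{r}{t}4^h\le4^r-1$.

Together, the search trees therefore have at most
$q^k\binom{2d+k}{d}(4q)^d\le2^{4d+k}q^{d+k}$ nodes. Each node, including each
root after the first, is reached by overwriting at most $m$ entries of the
candidate. It reads $|B|$ from the stored list sizes and copies $B$ only if
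$|B|\le m+r\le2m$. Hence each node takes $O(nm)$ time for $m\ge1$. For $m=0$,
there is only one node.
\end{proof}

\section{Linear-time algorithm for radius \texorpdfstring{$d=1$}{d=1}}
\label{sec:d1}

For $d=1$, Koana et al.\ reduce to \textsc{2-SAT} through a compact encoding of
at-most-one constraints. One can skip the encoding and run the \textsc{2-SAT}
method of Even et al.~\cite{EIS76} on the matrix itself.

We maintain a vector $x\in(\Sigma\cup\{*\})^\ell$. An entry $\bS[i,j]\ne*$ is
\emph{open} if $x[j]=*$, and \emph{adopting} it means setting $x[j]:=\bS[i,j]$.
Row~$i$ is \emph{tight} if $\delta(x,\bS[i])=d_i$. \emph{Propagation} adopts
open entries of tight rows until none is left, and it \emph{fails} as soon as
$x$ violates a row. If some completion of~$x$ is a solution, then every step
agrees with that solution, so propagation succeeds.

\begin{theorem}
\label{thm:d1}
For $d=1$, \textsc{ConRMC} is solvable in $O(n\ell)$ time.
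\end{theorem}
\begin{proof}
Start with $x=*^\ell$ and propagate, answering \textbf{No} on failure. While
some row has at least two open entries, pick two of them and make two trials,
each adopting one of the two entries and then propagating. Keep the result of a
successful trial, or answer \textbf{No} if both fail. When the loop ends, answer
\textbf{Yes}.

If the loop ends, then $x$ satisfies every row, no row has two open entries, and
tight rows have none. So every completion of $x$ is a solution. Conversely, let
$v$ be a solution. Then the first propagation succeeds. After any successful
propagation, let $w$ be the completion of $x$ that equals $v$ on $P_*(x)$. If
$\delta(x,\bS[i])=0$, then $\delta(w,\bS[i])\le\delta(v,\bS[i])\le d_i$.
Otherwise row~$i$ is tight and has no open entry, so $\delta(w,\bS[i])=d_i$.
Thus $w$ is a solution. Since $d=1$, it agrees with one of any two open entries
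of a row, and the corresponding trial succeeds. Hence we never answer
\textbf{No}.

Consider first the work that is kept. Each column is set at most once, taking
$O(n)$ time to update the distances. Each row is scanned once when it becomes
tight and once, from left to right, to supply the pairs of open entries. This
takes $O(n\ell)$ time in total. We run the two trials in lockstep on two copies
of the data. As soon as one succeeds, we undo the other and replay the
successful one on its copy. This increases the time by a constant factor. Two
failing trials take $O(n\ell)$ time and end the algorithm.
\end{proof}

\section{Conclusion}

Missing entries affect the search around a complete candidate in only two
places: the start of the search and the size of the set~$B$. We close with two
questions.
\begin{itemize}
\item Is there an equally simple deterministic rule that improves the factor
$2^{4d}$ in Theorem~\ref{thm:half}? For complete binary matrices, randomization
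achieves total time $O^*(4^d)$~\cite{FH26}.
\item Is \textsc{ConRMC} solvable in $O^*(c^d\,|\Sigma|^{d+k})$ time for some
constant~$c$? In our proof, only the factor $\binom{2d+k}{d}$ stands in the way.
\end{itemize}

\end{document}
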